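\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\cone}{\vec{\mathbb{R}}_n}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\mmse}{\mathrm{mmse}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}

\begin{document}

\title{Estimating Gaussian Order Statistics:\\
A Short Proof of Sublinear Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Dytso, Cardone and Poor:
the variance of a sorted vector of $n$ independent standard Gaussian
variables is $o(n)$, and hence so is the Minimum Mean Square Error (MMSE)
of estimating it from noisy data. The proof multiplies two elementary
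identities for expected order statistics and sums the result. It needs no
limit theorem, tail estimate or quantile approximation, and it gives the
explicit bound $2+\log n$ for every $n$. Summing the same inequality
symmetrically gives the sharp rate $\log\log n$. The representation of
the optimal estimator found by the same authors is also derived in a few
lines.
\end{abstract}

\section{Introduction}
Sorting removes most of the uncertainty from a random vector. A standard
Gaussian vector $\X$ of dimension $n$ has total variance $n$. Dytso,
Cardone and Poor~\cite[Theorem~8]{DCP} proved that its sorted version
$\vec{\X}$ has total variance $o(n)$. Consequently, at any noise level,
the error per coordinate in estimating $\vec{\X}$ vanishes as $n$ grows.

Because sorting preserves the norm, this theorem amounts to a lower bound
on the sum of squares of $n$ numbers, the expected order statistics. One
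may therefore ask: \emph{Can this sum be bounded without finding out where
the individual order statistics lie, or how much each of them fluctuates?}

We show that it can, by a single use of the inequality
$\E[W]\,\E[1/W]\ge 1$ for a positive random variable $W$.

\subsection{Related Work}
The proof in~\cite{DCP} occupies three appendices. It approximates each
expected order statistic by a Gaussian quantile, controls the error with
digamma and trigamma estimates, and passes to the limit by uniform
integrability.

The limit also follows from older results, which cover every distribution
with finite variance. Hoeffding~\cite{Hoeffding} showed that the empirical
distribution of the expected order statistics converges to the parent
distribution, together with its moments. Other routes use martingale
convergence for rank scores~\cite[Chapter~V]{HS}, or the convergence of
empirical measures in the quadratic Wasserstein distance~\cite{BL}. Each
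of these rests on a convergence theorem.

In the Gaussian case, a short route starts from the inequality of Ali and
Chan~\cite{AC}, or from those of van Zwet~\cite{vZ}, which compare expected
order statistics with quantiles by convexity. It ends with the convergence
of Riemann sums for the square of the unbounded quantile function.
Alternatively, one can bound the fluctuations of each order statistic.
This has been done with R\'enyi's representation and the Efron--Stein
inequality~\cite{BT}, with Poincar\'e-type inequalities and
log-concavity~\cite{BL}, and recently with tail bounds for counting
variables~\cite[Lemma~3.1]{Song}. The exact order $\log\log n$ was
obtained, in Wasserstein form, by Bobkov and
Ledoux~\cite[Corollary~6.14]{BL}, and its leading constant by Berthet and
Fort~\cite{BF}.

The two identities that we use are classical, and both are derived below.
The formula for an expected spacing goes back to Pearson~\cite{Pearson};
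see~\cite{Tsirelson} for its connection with the hazard rate, which is
also central in~\cite{BT}. The other identity comes from the conditional
distribution of the samples above a given order
statistic~\cite[Chapter~2]{DN}. Our contribution is the observation that
their product eliminates the hazard rate and leaves a telescoping sum. We
are not aware of an earlier proof along these lines. Like the theorem
in~\cite{DCP}, and unlike Hoeffding's, the argument is specific to
Gaussian inputs.

\subsection{Contributions}
The paper contains the following:
\begin{enumerate}
\item Our main contribution is a self-contained proof of the
\emph{sublinear growth theorem}~\cite[Theorem~8]{DCP}, in a stronger,
non-asymptotic form. It works at a fixed $n$, and its only probabilistic
inequality is Cauchy--Schwarz. It is given in Section~\ref{sec:large}.
\item We derive the other principal result of~\cite{DCP}, the formula for
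the \emph{optimal estimator}, without the two auxiliary lemmas used there.
This is done in Section~\ref{sec:opt}, on which no later section depends.
\item We show in Section~\ref{sec:rate} that the same inequality yields
the \emph{sharp rate} as an upper bound, with the correct leading
constant.
\end{enumerate}

\section{Notation and System Model}
\label{sec:model}
We keep the notation of~\cite{DCP}. The increasing rearrangement of
$\X=(X_1,\dots,X_n)$ is $\vec{\X}=(X_{(1)},\dots,X_{(n)})$, which takes
values in the cone $\cone=\{\x:x_1\le\dots\le x_n\}$. We write
$\mathcal P$ for the set of permutations of $\{1,\dots,n\}$ and $\Pm_\pi$
for the matrix of $\pi\in\mathcal P$. A vector $\X$ is \emph{exchangeable}
if every $\Pm_\pi\X$ has the same distribution as $\X$. The standard
Gaussian probability density function (PDF) is $\phi$, and
$Q(x)=\int_x^\infty\phi(t)\,{\rm d}t$. Logarithms are natural, and
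$H_m=\sum_{k=1}^m 1/k$, with $H_0=0$.

The data $\X$ enters a channel with transition PDF $f_{\Y|\X}$, and only
the sorted output $\vec{\Y}$ is observed. The quantities of interest are
\begin{align*}
\mmse(\vec{\X}|\vec{\Y})
&=\E\big[\|\vec{\X}-\E[\vec{\X}|\vec{\Y}]\|^2\big],\\
\Var(\vec{\X})&=\E\big[\|\vec{\X}-\E[\vec{\X}]\|^2\big],
\end{align*}
where $\|\cdot\|$ is the Euclidean norm. As usual, conditional means are
assumed to exist, and identities between them hold for almost every
observation.

\section{On the Optimal Estimator}
\label{sec:opt}
In this section we recover~\cite[Theorem~1]{DCP}. The symmetry behind the
proof is the same as in~\cite{DCP}. The computation is shorter because
only the output is sorted when the joint PDF is formed.

\begin{thm}
\label{thm:opt}
Suppose that $(\X,\Y)$ has a joint PDF, that $\X$ is exchangeable, and
that for all $\x,\y$
\begin{equation}
\label{eq:sym}
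\frac1{n!}\sum_{\pi,\tau\in\mathcal P}f_{\Y|\X}(\Pm_\pi\y|\Pm_\tau\x)
=\sum_{\pi\in\mathcal P}f_{\Y|\X}(\Pm_\pi\y|\x).
\end{equation}
Put $\mathbf g(\y)=\E[\X\,1_{\cone}(\X)\,|\,\Y=\y]$, with
$\mathbf g(\y)=\mathbf 0_n$ where $f_\Y(\y)=0$. Then,
\begin{equation}
\label{eq:opt}
\E[\vec{\X}|\vec{\Y}=\vec{\y}]
=\sum_{\pi\in\mathcal P}
\frac{n!\,f_\Y(\Pm_\pi\vec{\y})}{f_{\vec{\Y}}(\vec{\y})}\,
\mathbf g(\Pm_\pi\vec{\y}).
\end{equation}
If $\Y$ is also exchangeable, every fraction in~\eqref{eq:opt} equals one.
\end{thm}
\begin{IEEEproof}
The joint PDF of $(\X,\vec{\Y})$ at $(\x,\vec{\y})$ is
\begin{equation*}
w(\x)=f_\X(\x)\sum_{\pi\in\mathcal P}f_{\Y|\X}(\Pm_\pi\vec{\y}|\x).
\end{equation*}
Both factors are symmetric in $\x$, the first by exchangeability and the
second by~\eqref{eq:sym}. Hence,
\begin{align*}
f_{\vec{\Y}}(\vec{\y})\,\E[\vec{\X}|\vec{\Y}=\vec{\y}]
&=\int_{\mathbb R^n}\vec{\x}\,w(\x)\,{\rm d}\x\\
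&\stackrel{\rm(a)}{=}n!\int_{\cone}\x\,w(\x)\,{\rm d}\x\\
&\stackrel{\rm(b)}{=}n!\sum_{\pi\in\mathcal P}
f_\Y(\Pm_\pi\vec{\y})\,\mathbf g(\Pm_\pi\vec{\y}).
\end{align*}
Here, (a) holds because the integrand is symmetric and the $n!$ permuted
copies of $\cone$ partition $\mathbb R^n$ up to a null set; and (b) is
Bayes' rule. Finally,
$f_{\vec{\Y}}(\vec{\y})=\sum_\pi f_\Y(\Pm_\pi\vec{\y})$, and the $n!$
terms of this sum are equal when $\Y$ is exchangeable.
\end{IEEEproof}

\section{Sublinear Growth in Large Dimension}
\label{sec:large}
We now come to the main theorem. We state it together with its consequence
for the MMSE, and then prove it.

\begin{thm}
\label{thm:main}
If $\X\sim\mathcal N(\mathbf 0_n,\mathbf I_n)$, then for every $n\ge1$
\begin{equation}
\label{eq:main}
\Var(\vec{\X})\le 1+H_{n-1}\le 2+\log n.
\end{equation}
In particular, $\Var(\vec{\X})/n\to0$ as $n\to\infty$.
\end{thm}

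\begin{cor}
\label{cor:mmse}
If $\X\sim\mathcal N(\mathbf 0_n,\mathbf I_n)$, then for every channel both
$\mmse(\vec{\X}|\vec{\Y})$ and $\mmse(\vec{\X}|\Y)$ are at most
$2+\log n$.
\end{cor}
\begin{IEEEproof}
The constant estimator $\E[\vec{\X}]$ has mean square error
$\Var(\vec{\X})$.
\end{IEEEproof}

For the proof of Theorem~\ref{thm:main}, it is convenient to count from
the top. Let $Z_k=X_{(n+1-k)}$ be the $k$-th largest sample, and let
$\mu_k=\E[Z_k]$. Since $\|\vec{\X}\|=\|\X\|$, and $-\X$ has the same
distribution as $\X$,
\begin{equation}
\label{eq:basic}
\Var(\vec{\X})=n-\sum_{k=1}^n\mu_k^2,
\qquad \mu_{n+1-k}=-\mu_k.
\end{equation}
In particular, $\sum_k\mu_k=0$. We need one more fact about these means.

\begin{lem}
\label{lem:key}
For $1\le k\le n-1$,
\begin{equation}
\label{eq:key}
(\mu_k-\mu_{k+1})\sum_{j<k}\mu_j\ge 1-\frac1k.
\end{equation}
\end{lem}
\begin{IEEEproof}
Both sides vanish for $k=1$, so let $k\ge2$. Let $h=\phi/Q>0$ be the
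hazard rate. Given $Z_k=x$, the $k-1$ larger samples, taken in their
original order, are standard Gaussian variables conditioned to exceed $x$.
Each has mean $h(x)$, because $\int_x^\infty t\phi(t)\,{\rm d}t=\phi(x)$.
Thus,
\begin{equation}
\label{eq:top}
\sum_{j<k}\mu_j=(k-1)\,\E[h(Z_k)].
\end{equation}
Next, $Z_{k+1}\le x<Z_k$ means that exactly $k$ samples exceed $x$, which
has probability $p(x)=\binom nk Q(x)^k(1-Q(x))^{n-k}$. The PDF of $Z_k$ is
$k\binom nk Q^{k-1}(1-Q)^{n-k}\phi=k\,h\,p$. Thus,
\begin{equation}
\label{eq:gap}
\mu_k-\mu_{k+1}=\int_{\mathbb R}p(x)\,{\rm d}x
=\frac1k\,\E\left[\frac1{h(Z_k)}\right].
\end{equation}
Multiply~\eqref{eq:top} by~\eqref{eq:gap}, and use the Cauchy--Schwarz
inequality $\E[h(Z_k)]\,\E[1/h(Z_k)]\ge1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Summing~\eqref{eq:key} over $k$ gives
\begin{align*}
n-1-H_{n-1}
&\stackrel{\rm(a)}{\le}\sum_{j=1}^{n-1}\mu_j(\mu_{j+1}-\mu_n)\\
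&\stackrel{\rm(b)}{=}\sum_{j=1}^{n-1}\mu_j\mu_{j+1}
+\frac{\mu_1^2+\mu_n^2}{2}
\stackrel{\rm(c)}{\le}\sum_{j=1}^n\mu_j^2.
\end{align*}
Here, (a) telescopes the sum over $k>j$ for each $j$; (b) uses
$\sum_{j<n}\mu_j=-\mu_n$ and $\mu_1^2=\mu_n^2$; and (c) uses
$ab\le(a^2+b^2)/2$. By~\eqref{eq:basic}, this is the first inequality
in~\eqref{eq:main}. The second follows from $H_n\le1+\log n$.
\end{IEEEproof}

\begin{rem}
The identity~\eqref{eq:gap} holds for any positive PDF with a finite mean.
Apart from symmetry, Gaussianity enters only in~\eqref{eq:top}, where the
mean above a threshold equals the hazard rate at that threshold. This is
why $h$ never has to be estimated.
\end{rem}

\section{Discussion on the Growth Rate}
\label{sec:rate}
The proof of the main theorem is now complete, and we turn to how much
Lemma~\ref{lem:key} loses. Applying the lemma only to the upper half of
the sample, and treating the lower half by symmetry, gives the following
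bound. Its proof is in the Appendix.

\begin{thm}
\label{thm:sharp}
If $\X\sim\mathcal N(\mathbf 0_n,\mathbf I_n)$, then for every $n\ge1$
\begin{equation}
\label{eq:sharp}
\Var(\vec{\X})\le 1+2H_{\lfloor n/2\rfloor}-\big(\E[X_{(n)}]\big)^2.
\end{equation}
\end{thm}

To read off the rate, we quote the classical expansion of the expected
maximum~\cite[Section~28.6]{Cramer},
\begin{equation*}
\E[X_{(n)}]=\sqrt{2\log n}-\frac{\log\log n+O(1)}{2\sqrt{2\log n}}.
\end{equation*}
Its square is $2\log n-\log\log n+O(1)$, while
$2H_{\lfloor n/2\rfloor}=2\log n+O(1)$. The leading terms
in~\eqref{eq:sharp} cancel, leaving
\begin{equation}
\label{eq:loglog}
\mmse(\vec{\X}|\vec{\Y})\le\Var(\vec{\X})\le\log\log n+O(1).
\end{equation}

\begin{rem}
The quantity $2\Var(\vec{\X})/n$ is the expected squared quadratic
Wasserstein distance between the empirical measures of two independent
samples. It is asymptotic to $2(\log\log n)/n$
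by~\cite[Theorem~1 and Remark~4]{BF}. The bound on the variance
in~\eqref{eq:loglog} therefore has the best possible leading term. We do
not claim a matching lower bound on the MMSE.
\end{rem}

\appendix[Proof of Theorem~\ref{thm:sharp}]
For $1\le k\le n-1$, let $a_k=(\mu_k-\mu_{k+1})\sum_{j\le k}\mu_j$.
Telescoping and~\eqref{eq:basic} give
\begin{equation}
\label{eq:abel}
\sum_{k=1}^{n-1}a_k=\sum_{j=1}^n\mu_j(\mu_j-\mu_n)=\sum_{j=1}^n\mu_j^2.
\end{equation}
Also by~\eqref{eq:basic}, neither factor of $a_k$ changes when $k$ is
replaced by $n-k$, so $a_{n-k}=a_k$. Lemma~\ref{lem:key} states that
\begin{equation}
\label{eq:ak}
a_k\ge1-\frac1k+\mu_k(\mu_k-\mu_{k+1}).
\end{equation}
Since $\mu_k(\mu_k-\mu_{k+1})\ge(\mu_k^2-\mu_{k+1}^2)/2$, it follows that,
for $0\le s\le n-1$,
\begin{equation}
\label{eq:half}
2\sum_{k=1}^s a_k\ge2s-2H_s+\mu_1^2-\mu_{s+1}^2.
\end{equation}

Let $r=\lfloor n/2\rfloor$. If $n=2r+1$, the sum in~\eqref{eq:abel} equals
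$2\sum_{k\le r}a_k$, and we apply~\eqref{eq:half} with $s=r$ and
$\mu_{r+1}=0$. If $n=2r$, the sum equals $2\sum_{k<r}a_k+a_r$. We then
apply~\eqref{eq:half} with $s=r-1$, and~\eqref{eq:ak} gives
$a_r\ge1-1/r+2\mu_r^2$ because $\mu_{r+1}=-\mu_r$. In both cases,
\begin{equation*}
\sum_{j=1}^n\mu_j^2\ge n-1-2H_r+\mu_1^2.
\end{equation*}
Since $\mu_1=\E[X_{(n)}]$, substituting this into~\eqref{eq:basic}
proves~\eqref{eq:sharp}.

\begin{thebibliography}{99}

\bibitem{DCP}
A.~Dytso, M.~Cardone, and H.~V. Poor, ``Estimating noisy order
statistics,'' arXiv:1901.06294, 2019.

\bibitem{Hoeffding}
W.~Hoeffding, ``On the distribution of the expected values of the order
statistics,'' \emph{Ann. Math. Statist.}, vol.~24, no.~1, pp.~93--100,
1953.

\bibitem{HS}
J.~H\'ajek and Z.~\v{S}id\'ak, \emph{Theory of Rank Tests}. Academic
Press, 1967.

\bibitem{BL}
S.~Bobkov and M.~Ledoux, ``One-dimensional empirical measures, order
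statistics, and Kantorovich transport distances,'' \emph{Mem. Amer. Math.
Soc.}, vol.~261, no.~1259, 2019.

\bibitem{AC}
M.~M. Ali and L.~K. Chan, ``Some bounds for expected values of order
statistics,'' \emph{Ann. Math. Statist.}, vol.~36, no.~3, pp.~1055--1057,
1965.

\bibitem{vZ}
W.~R. van Zwet, \emph{Convex Transformations of Random Variables}.
Mathematisch Centrum, Amsterdam, 1964.

\bibitem{BT}
S.~Boucheron and M.~Thomas, ``Concentration inequalities for order
statistics,'' \emph{Electron. Commun. Probab.}, vol.~17, 2012,
arXiv:1207.7209.

\bibitem{Song}
A.~Song, ``Sum of Gaussian vectors and large sets,'' arXiv:2602.22342,
2026.

\bibitem{BF}
P.~Berthet and J.-C. Fort, ``Exact rate of convergence of the mean
Wasserstein distance between the empirical and true Gaussian
distribution,'' arXiv:2001.09817, 2020.

\bibitem{Pearson}
K.~Pearson, ``Note on Francis Galton's problem,'' \emph{Biometrika},
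vol.~1, pp.~390--399, 1902.

\bibitem{Tsirelson}
B.~Tsirelson, ``Expected difference of order statistics in terms of hazard
rate,'' arXiv:1911.06870, 2019.

\bibitem{DN}
H.~A. David and H.~N. Nagaraja, \emph{Order Statistics}, 3rd~ed. Wiley,
2003.

\bibitem{Cramer}
H.~Cram\'er, \emph{Mathematical Methods of Statistics}. Princeton
University Press, 1946.

\end{thebibliography}

\end{document}
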